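# Bounding and Realizing the Oscillations of Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the bias $\delta_k$ of the $k$-step Contrastive Divergence (CD) estimator varies with $k$ in binary Restricted Boltzmann Machines (RBMs). Bengio and Delalleau bounded it by a decreasing function of $k$, left open whether the bias itself decreases, and observed that the estimator usually has the right sign. We construct RBMs in which both properties fail, and we determine how much oscillation a given quality of fit allows. For any one parameter, the total variation $\ell=\sum_k|\delta_{k+1}-\delta_k|$ of the data-averaged bias satisfies $2\ell-\log(1+2\ell)\le KL(\text{data}\,\|\,\text{model})$. RBMs come arbitrarily close to equality at every value of the divergence. For a single example with negative log-likelihood at most $L$, where $L>\log 2$, the supremum of $\ell$ is exactly $(L+1-\log 2)/2$. If only the first $K$ steps are counted and $L$ is large, the supremum is of order $\min\{K,\,L,\,L/\log L+\sqrt{L\log K}\}$. The upper bounds involve neither the size of the model nor its mixing rate. The matching RBMs are designed rather than trained, and their weights are unrestricted.

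## 1 Introduction

The log-likelihood gradient of a Restricted Boltzmann Machine (Smolensky, 1986) contains an intractable expectation under the model. Contrastive Divergence (Hinton, 2002) replaces it by an expectation after $k$ Gibbs steps started from the data. Choosing $k$ is commonly seen as trading computation for accuracy, which presumes that more steps give a better estimator.

Bengio and Delalleau (2009) examined this view by writing the bias as the residual of an expansion along the Gibbs chain. They proved a bound that decreases with $k$. They pointed out that their analysis does not show the bias itself to be decreasing, although it decreased in their experiments. They also found that the CD-$k$ update and the gradient disagreed in sign less than 5% of the time, and proposed this as the reason why short chains work.

Later analyses of the bias also rest on mixing. Fischer and Igel (2011) obtained a sharper geometric bound, which includes the variation distance between data and model. Jiang, Wu, Jin, and Wong (2018) and Glaser, Huang, and Gretton (2024) proved convergence of CD in exponential families under mixing assumptions. The mixing of RBMs was studied by Tosh (2016), by Kwon, Qin, Wang, and Wei (2024), and by Feng, Guo, and Yang (2026). Such results enclose the bias in a shrinking envelope, which may take exponentially long to shrink. They do not say what the bias can do inside it.

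Here we answer this question, and find that the governing quantity is the likelihood. We measure the **length** of the bias sequence, i.e. the sum of the absolute values of its increments. We determine the largest length possible at a given Kullback-Leibler divergence between data and model, and the largest total amount by which the absolute bias can increase. For an example with large negative log-likelihood $L$, the largest length is about $L/2$. Reaching a constant fraction of it takes exponentially many steps in $L$. Within $K$ steps, where $\log K=o(L/\log^2L)$, the largest length is asymptotic to $\min\{K,\,L/(2\log L)\}$. We also find its order for all other $K$. The same constructions show that the sign error can approximate any prescribed finite sequence.

Several of our tools are classical. Rota (1962) represented alternating conditional expectations by a reversed martingale, and Stein (1970) used this to carry martingale inequalities over to reversible Markov operators. Norris, Peres, and Zhai (2017) used a related maximal inequality to obtain mixing-free bounds that are logarithmic in the stationary probability of the starting state. The martingale inequalities in Section 3.1, and the extremal martingale imitated in Section 4.2, are adapted from Burkholder (1984, 1991). Section 3.2 is in the spirit of thermodynamic uncertainty relations, which limit precision by dissipation (Proesmans & Van den Broeck, 2017; Koyuk & Seifert, 2020). To our knowledge, the sharp length bounds, their dependence on $K$, and their realization by RBMs are new.

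Throughout, $k$ counts full Gibbs steps and $t$ counts sub-steps. Logarithms are natural, and $a_+=\max(a,0)$.

## 2 Restricted Boltzmann Machines and the Bias Sequence

### 2.1 Restricted Boltzmann Machines

An RBM assigns to binary vectors $x$ (visible) and $h$ (hidden) a probability $P(x,h)\propto\exp(b'x+c'h+h'Wx)$. For each parameter $\theta$,

$$\frac{\partial\log P(x)}{\partial\theta}=f(x)-E_P[f(X)].\tag{1}$$

The **statistic** $f(x)$ is $x_j$ for $b_j$, is $P(H_i=1|x)$ for $c_i$, and is $P(H_i=1|x)\,x_j$ for $W_{ij}$. It always lies in $[0,1]$.

### 2.2 Contrastive Divergence

Let $\hat P$ be the data distribution. The Gibbs chain starts from $Z_0\sim\hat P$ and draws $Z_1\sim P(h|Z_0)$, $Z_2\sim P(x|Z_1)$, and so on. We write $E$ for expectation under this chain, and $E_P$ when it starts from $Z_0\sim P$. Put

$$m_k=E[f(Z_{2k})],\qquad m_\infty=E_P[f(X)].$$

The expected CD-$k$ update, the average log-likelihood gradient and the bias are

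$$\Delta_k=m_0-m_k,\qquad \Delta=m_0-m_\infty,\qquad \delta_k=\Delta-\Delta_k=m_k-m_\infty.\tag{2}$$

We define the **length** up to step $K$ and the **total increase** of the bias by

$$\ell_K=\sum_{k=0}^{K-1}|\delta_{k+1}-\delta_k|,\qquad I=\sum_{k\ge0}\big(|\delta_{k+1}|-|\delta_k|\big)_+,\tag{3}$$

and write $\ell=\ell_\infty$. The absolute bias is non-increasing exactly when $I=0$. Since $\delta_k\to0$, its total decrease is at least its total increase, so $I\le\ell/2$.

The case of a **single example** $x$ is that of a point mass $\hat P$, for which $KL(\hat P\|P)=-\log P(x)$. We denote by $\ell^*(K,L)$ the supremum of $\ell_K$ over all RBMs, all weights $\theta=W_{ij}$, and all single examples with $-\log P(x)\le L$.

We will use two standard inequalities, valid for distributions $\mu,\nu$ and a function $Y$ on a finite set:

$$E_\mu[Y]\le KL(\mu\|\nu)+\log E_\nu[e^Y],\tag{4}$$

$$\sum\big(\sqrt\mu-\sqrt\nu\big)^2\le KL(\mu\|\nu).\tag{5}$$

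## 3 Length Bounds via Gibbs Chain Martingales

In this section $P(x,h)$ is any strictly positive distribution on a product of two finite sets.

### 3.1 Arbitrarily Many Steps

We allow $f$ to be vector-valued, with $|\cdot|$ the Euclidean norm, so that the result also covers the whole CD update. We first need a martingale lemma. Its method and special functions are adapted from Burkholder, and we give the proof for completeness.

**Lemma 3.1.** *Let $(N_k,G_k)_{0\le k\le K}$ be a martingale on a finite probability space, with $N_k$ a vector and $G_k$ a scalar. Suppose that $|N_k|\le1$, $G_0=0$ and $|G_{k+1}-G_k|\le|N_{k+1}-N_k|$. Then for $0\le\lambda<1$ and all real $s$,*

$$E[e^{\lambda G_K}]\le\frac{e^{-\lambda}}{1-\lambda},\qquad E[(G_K-s)_+]\le\frac{e^{-s}}2.\tag{6}$$

*Proof.* Call a $C^1$ function $U(z,g)$ admissible if it is concave along every line whose direction $(a,b)$ satisfies $|b|\le|a|$. Bounding $U$ by its tangent at each step gives $E[U(N_K,G_K)]\le E[U(N_0,G_0)]$. The same holds after scaling the martingale or shifting $G$.

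Let $U_1(z,g)=(1-|z|)e^{g+|z|}$. Its gradient in $z$ is $-ze^{g+|z|}$, and its second derivative in direction $(a,b)$ is

$$e^{g+|z|}\Big[b^2-|a|^2-|z|\Big(b+\frac{z'a}{|z|}\Big)^2\Big],$$

where the last term is zero at $z=0$. So $U_1$ is admissible. Since $(1-u)e^u$ decreases for $u\ge0$,

$$(1-\lambda)e^\lambda E[e^{\lambda G_K}]\le E[U_1(\lambda N_K,\lambda G_K)]\le E[U_1(\lambda N_0,0)]\le1.$$

Next let $U_2=U_1$ on the convex set $\{g+|z|\le0\}$, and $U_2=\frac12\big((1+g)^2+1-|z|^2\big)$ elsewhere. On the boundary, both formulas have value $1-|z|$ and gradient $(-z,\,1-|z|)$. The second formula has second derivative $b^2-|a|^2$ in direction $(a,b)$, so $U_2$ is admissible. For $|z|\le1$ we have

$$2g_+\le U_2(z,g)\le U_2(0,g)\le e^g.$$

Applying this to $(N_k,G_k-s)$ gives the second inequality. □

**Theorem 3.2.** *Suppose that $f$ takes values in a Euclidean ball of radius $R$. Then*

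$$\frac\ell R-\log\Big(1+\frac\ell R\Big)\le KL(\hat P\|P),\tag{7}$$

*and for a single example $x$,*

$$\ell\le R\,\big(1-\log2-\log P(x)\big).\tag{8}$$

*For any one parameter of an RBM, these hold with $R=\frac12$.*

*Proof.* By translating and scaling, assume that $|f|\le1$ and $R=1$. Define

$$M_k=E_P[f(Z_0)\,|\,Z_k].$$

By the Markov property, conditioning also on $Z_{k+1},Z_{k+2},\dots$ changes nothing. Hence $M_K,M_{K-1},\dots,M_0$ is a martingale under $E_P$.

Under $E_P$, the chain read backwards also alternates between the two conditionals of $P$. Going $k$ sub-steps backwards from $Z_k$ thus has the same law as going $k$ sub-steps forwards. So $M_k$ is also the conditional mean of $f(Z_{2k})$ given $Z_k$. This function of $Z_k$ does not depend on the initial law, and therefore $E[M_k]=m_k$.

Choose unit vectors $e_k$ with $e_k'(m_k-m_{k+1})=|m_k-m_{k+1}|$, and put

$$G=\sum_{k=0}^{K-1}e_k'(M_k-M_{k+1}).$$

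Then $E[G]=\ell_K$. Summing the terms in reverse order shows that $G$ satisfies eq. 6 under $E_P$. The two laws of the chain have the same transitions, so their divergence is $KL(\hat P\|P)$. By eq. 4,

$$\lambda\ell_K\le KL(\hat P\|P)-\lambda-\log(1-\lambda).$$

Taking $\lambda=\ell_K/(1+\ell_K)$ and letting $K\to\infty$ gives eq. 7. For a single example,

$$\ell_K=E_P[G\,|\,Z_0=x]\le s+\frac{E_P[(G-s)_+]}{P(x)}\le s+\frac{e^{-s}}{2P(x)}.$$

Taking $s=-\log(2P(x))$ gives eq. 8. □

### 3.2 A Limited Number of Steps

Theorem 3.2 allows the oscillations to be arbitrarily slow. We now show that fast ones require a larger divergence. From here on, $f$ takes values in $[0,1]$.

Let $P_t$ be the law of $Z_t$, and let $D_t$ be its divergence from the corresponding marginal of $P$. Let $F_t$ be the law of $(Z_t,Z_{t+1})$ and $B_t$ the law of $(Z_{t+2},Z_{t+1})$, so that

$$F_t(w,z)=P_t(w)P(z|w),\qquad B_t(w,z)=P_{t+1}(z)P(w|z).$$

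The ratio $F_t/B_t$ equals $P_t(w)/P(w)$ divided by $P_{t+1}(z)/P(z)$. Consequently

$$\kappa_t:=KL(F_t\|B_t)=D_t-D_{t+1},\qquad\sum_t\kappa_t\le KL(\hat P\|P).\tag{9}$$

**Lemma 3.3.** *For integers $1\le T\le k$, put $L'=D_{2k-2T}-D_{2k-T}$ and $L''=D_{2k-T}-D_{2k}$. Then for every $\lambda>0$,*

$$T\,|\delta_{k+1}-\delta_k|\le3\sqrt{L'}+\frac{e^\lambda L'}{\lambda T}+\frac{L''+\log3}{\lambda}.\tag{10}$$

*Proof.* Let $\Theta_t(z)$ be the mean of $f(Z_{2k+2})$ for the chain started at $Z_t=z$. Then $\Theta_t(Z_t)$ is a martingale in $[0,1]$. Its mean squared increments

$$v_t=E\big[(\Theta_{t+1}(Z_{t+1})-\Theta_t(Z_t))^2\big]$$

therefore sum to at most $\frac14$. For $t\le2k$, put $g_t=\Theta_{t+2}-\Theta_t$. Since $\Theta_{t+2}(z)$ is the mean of $f(Z_{2k})$ from $Z_t=z$, the sequence $g_t(Z_t)$ is a martingale with mean $m_k-m_{k+1}$.

Define $Y_t(w,z)=\Theta_{t+2}(w)-\Theta_{t+1}(z)\in[-1,1]$. It satisfies

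$$E_{B_t}[Y_t]=0,\qquad E_{B_t}[Y_t^2]=v_{t+1},\qquad E_{F_t}[Y_t]=E[g_t(Z_t)].\tag{11}$$

We first bound the large values of $g_t$. Let $t_1=2k-T$ and $\eta=e^\lambda/(4\lambda T)$. For $|y|\le1$ we have $e^{\lambda y}\le1+\lambda y+e^\lambda y^2$. So eq. 4, applied to $\pm\lambda Y_t$, gives

$$\lambda\,|E[g_t(Z_t)]|\le\kappa_t+e^\lambda v_{t+1}.$$

Summing over $t_1\le t<2k$ yields

$$\lambda T\,\big(|E[g_{t_1}(Z_{t_1})]|-\eta\big)\le D_{t_1}-D_{2k}.\tag{12}$$

This derivation holds for any law of $Z_{t_1}$. Split the states at time $t_1$ into three classes: $g_{t_1}>\eta$, $g_{t_1}<-\eta$, and the rest. Consider the chain conditioned on each class of positive probability.

At any time $t\ge t_1$, the average divergence of the conditioned chains equals $D_t$ plus the mutual information between the class and $Z_t$. That information lies in $[0,\log3]$. Hence their drops in divergence between $t_1$ and $2k$, which are all non-negative, average to at most $L''+\log3$. Applying eq. 12 to the first two classes gives

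$$E\big[(|g_t(Z_t)|-\eta)_+\big]\le\frac{L''+\log3}{\lambda T}\tag{13}$$

for $t=t_1$. By Jensen's inequality, eq. 13 also holds for all $t<t_1$.

Now take $2k-2T\le t<t_1$. By eq. 11, $m_k-m_{k+1}=\sum Y_t\,(F_t-B_t)$. We split this sum in two.

- Where $F_t\le4B_t$, we have $|F_t-B_t|\le3\sqrt{B_t}\,|\sqrt{F_t}-\sqrt{B_t}|$. By Cauchy-Schwarz and eq. 5, these pairs contribute at most $3\sqrt{\kappa_tv_{t+1}}$ in absolute value.
- Where $F_t>4B_t$, write $Y_t=g_t(w)-(\Theta_{t+1}(z)-\Theta_t(w))$. Here $|F_t-B_t|\le3\sqrt{F_t}\,|\sqrt{F_t}-\sqrt{B_t}|$, so the second term contributes at most $3\sqrt{\kappa_tv_t}$. Also $F_t\le4(\sqrt{F_t}-\sqrt{B_t})^2$, so these pairs have $F_t$-mass at most $4\kappa_t$. The first term thus contributes at most $4\eta\kappa_t+E[(|g_t(Z_t)|-\eta)_+]$.

Together with eq. 13, this gives

$$|m_k-m_{k+1}|\le3\sqrt{\kappa_t}\,\big(\sqrt{v_t}+\sqrt{v_{t+1}}\big)+4\eta\kappa_t+\frac{L''+\log3}{\lambda T}.$$

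Summing over the $T$ values of $t$ and applying Cauchy-Schwarz proves eq. 10. □

**Theorem 3.4.** *For every $\epsilon\in(0,\frac14]$ there is a constant $C_\epsilon$ with the following property. If $f$ takes values in $[0,1]$, $KL(\hat P\|P)\le L$ and $L\ge C_\epsilon$, then for all $K\ge1$,*

$$\ell_K\le(1+\epsilon)\frac{L}{2\log L}+C_\epsilon\sqrt{L\log K}.\tag{14}$$

*Proof.* For $L\ge2$, eq. 7 gives $\ell\le L$, so we may assume that $\log K\le L$. Below, $o(1)$ refers to $L\to\infty$ with $\epsilon$ fixed. Set

$$k_0=\lceil L/\log^2L\rceil,\qquad T_k=\lfloor\epsilon k\rfloor,\qquad\lambda=\log(L/\log^3L)=(1-o(1))\log L.$$

The increments with $k<k_0$ sum to at most $k_0$. For $k_0\le k<K$, apply Lemma 3.3 with $T=T_k$, and call the two drops $L_k'$ and $L_k''$.

A given $\kappa_t$ enters $L_k''$ only if $t/2<k\le t/(2-\epsilon)$. Uniformly in $t$, the sum of $1/T_k$ over such $k\ge k_0$ is at most

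$$\frac1\epsilon\log\frac2{2-\epsilon}+o(1)\le\frac1{2-\epsilon}+o(1).$$

Similarly, $\kappa_t$ enters $L_k'$ only if $t/2<k\le t/(2-2\epsilon)$, and the corresponding sum is at most $2$ for large $L$. With sums over $k_0\le k<K$, eq. 9 therefore gives

$$\sum\frac{L_k''}{T_k}\le\Big(\frac1{2-\epsilon}+o(1)\Big)L,\qquad\sum\frac{L_k'}{T_k}\le2L.$$

We also have $\sum1/T_k\le(2/\epsilon)\log K$ and $e^\lambda/T_k\le2/(\epsilon\log L)$. Divide eq. 10 by $T_k$ and sum, using Cauchy-Schwarz for the first term:

$$\ell_K\le k_0+6\sqrt{\frac{L\log K}\epsilon}+\frac{4L}{\epsilon\lambda\log L}+\Big(\frac1{2-\epsilon}+o(1)\Big)\frac L\lambda+\frac{2\log3}{\epsilon\lambda}\log K.$$

Since $1/(2-\epsilon)<(1+\epsilon)/2$ and $\log K\le\sqrt{L\log K}$, eq. 14 follows. □

## 4 Connection with Birth-and-Death Chains

One might hope that the parametric form of RBMs allows better bounds. We show that it does not, by making an RBM simulate a walk on $\{0,\dots,d\}$. Apart from some constant units, the states of the walk are the vectors $1\ldots10\ldots0$ that form the dataset $Diag_d$ of Bengio and Delalleau (2009).

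### 4.1 Counters

Fix positive numbers $w_0,\dots,w_{2d}$ and functions $f_1,\dots,f_r:\{0,\dots,d\}\to(0,1)$. The visible units are $x_1,\dots,x_d$ and $r$ **constant units** $o_1,\dots,o_r$. The hidden units are $h_1,\dots,h_d$ and $r$ **probes** $y_1,\dots,y_r$. Write $(u_1,\dots,u_{2d})=(h_1,x_1,\dots,h_d,x_d)$.

Any function $\varphi$ on $\{0,\dots,d\}$ has an affine extension

$$[\varphi](x)=\varphi(0)+\sum_{j=1}^d\big(\varphi(j)-\varphi(j-1)\big)x_j,$$

which equals $\varphi(n)$ at $x=1^n0^{d-n}$. Consider the model with unnormalized log-probability

$$\begin{aligned}&\sum_{s=1}^{2d}u_s\log\frac{w_s}{w_{s-1}}+\sum_{p=1}^r\Big(y_p\,[\log f_p](x)+(1-y_p)\,[\log(1-f_p)](x)\Big)\\&\qquad-\Lambda\sum_{s=1}^{2d-1}u_{s+1}(1-u_s)-\Lambda\sum_{j=1}^r(1-o_j).\end{aligned}\tag{15}$$

Every product here joins one visible and one hidden unit. So this is an RBM with $d+r$ units in each layer.

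As $\Lambda\to\infty$, the surviving configurations have all $o_j=1$ and $u=1^s0^{2d-s}$ for some $s$. Their visible vector is determined by the **position** $n=\lfloor s/2\rfloor$. Their limiting probability is proportional to

$$w_s\,\phi_n(y),\qquad\text{where }\ \phi_n(y)=\prod_pf_p(n)^{y_p}(1-f_p(n))^{1-y_p}.\tag{16}$$

We call this limit a **counter**. The weight between $y_p$ and any $o_j$, whose value in eq. 15 is zero, has statistic $f_p(n)$ at position $n$. We call these $r^2$ weights the **probe weights**. They make up a fraction $r^2/(r+d)^2$ of all weights.

The conditional laws given any layer configuration of positive limiting probability converge as $\Lambda\to\infty$. Hence, for data supported on the positions, so do $KL(\hat P\|P)$, $m_\infty$ and each $m_k$. Each theorem below uses finitely many of these quantities, with room for a small error. It therefore suffices to compute with counters and then take $\Lambda$ large and finite.

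Under Gibbs sampling, the position moves by at most one per step. Normalize $\sum_sw_s=1$ and put $w_{2d+1}=0$. The stationary law of the position is $\pi_n=w_{2n}+w_{2n+1}$. A move between $n-1$ and $n$ passes through $h=1^n0^{d-n}$, so the stationary flow in each direction is

$$\gamma_n=\sum_y\frac{w_{2n-1}\phi_{n-1}(y)\cdot w_{2n}\phi_n(y)}{w_{2n-1}\phi_{n-1}(y)+w_{2n}\phi_n(y)}.\tag{17}$$

The probes disturb the walk, but the numbers $w_s$ can compensate for this exactly.

**Lemma 4.1.** *Fix $f_1,\dots,f_r$ and let $\omega=\min_n\sum_y\min(\phi_{n-1}(y),\phi_n(y))>0$. Every irreducible birth-and-death chain on $\{0,\dots,d\}$ whose up and down probabilities are at most $\omega/4$ is the position chain of a counter with these probes.*

*Proof.* Let $\pi$ be the stationary law of the given chain. Its flow between $n-1$ and $n$ is positive and at most $\frac\omega4\min(\pi_{n-1},\pi_n)$.

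We choose the $w_s$ for $n=d,\dots,1$ in turn. Suppose that $w_{2n+1}\le\pi_n/2$, which holds for $n=d$. Set $w_{2n}=\pi_n-w_{2n+1}\ge\pi_n/2$. The right side of eq. 17 is continuous in $w_{2n-1}$ and vanishes at zero. Since $ab/(a+b)\ge\frac12\min(a,b)$, it is at least $\frac\omega4\min(\pi_{n-1},\pi_n)$ at $w_{2n-1}=\pi_{n-1}/2$. So some $w_{2n-1}\in(0,\pi_{n-1}/2]$ gives the required flow.

Finally set $w_0=\pi_0-w_1$. The two chains have the same stationary law and flows, hence the same transitions. □

### 4.2 Attaining the Bounds for Arbitrarily Many Steps

We let the walk equilibrate on $\{0,1\}$, then much later on $\{0,1,2\}$, and so on.

**Lemma 4.2.** *Let $\pi$ be a positive distribution on $\{0,\dots,d\}$, let $f:\{0,\dots,d\}\to[0,1]$, and let $\bar f_n$ be the mean of $f$ under $\pi$ conditioned on $\{0,\dots,n\}$. For all $r\ge1$ and $\epsilon>0$, there are a counter with $r$ probes and stationary law $\pi$, and times $0=k_0<\dots<k_d$, with the following property. For every $\hat P$ on the positions, every probe weight and every $n$,*

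$$\Big|\,m_{k_n}-\hat P(\{0,\dots,n\})\,\bar f_n-\sum_{i>n}\hat P(i)f(i)\Big|\le\epsilon.\tag{18}$$

*Moreover $|m_\infty-\bar f_d|\le\epsilon$, and $|m_{k+1}-m_k|\le\epsilon$ for all $k$.*

*Proof.* Give all probes the same function, with values in $(0,1)$ and within $\epsilon/2$ of $f$. Let $\Pi_n$ be the kernel that leaves a position greater than $n$ unchanged, and resamples any other position from $\pi$ conditioned on $\{0,\dots,n\}$.

Start with all flows equal to zero and raise them one at a time, keeping every up and down probability below $\min(\omega/4,\epsilon/2)$. When exactly $\gamma_1,\dots,\gamma_n$ are positive, the powers of the transition matrix converge to $\Pi_n$. Choose $k_n>k_{n-1}$ so that each row of the $k_n$-th power is at total variation distance less than $\epsilon/2$ from the same row of $\Pi_n$. The finitely many strict inequalities obtained so far persist if $\gamma_{n+1}$ is positive and small enough.

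After $d$ rounds, apply Lemma 4.1. The last claim holds because each step changes the position with probability at most $\epsilon$. □

**Lemma 4.3.** *Let $a_0,\dots,a_d\in(0,1)$ have distinct consecutive terms, and let $r\ge1$ and $\epsilon>0$. There are a counter with $r$ probes, a single example $x$ and times $0=k_0<\dots<k_d$ such that every probe weight has $|m_{k_n}-a_n|\le\epsilon$ for all $n$ and $|m_\infty-a_d|\le\epsilon$, and*

$$-\log P(x)=\sum_{n=1}^d\max\Big(\log\frac{a_{n-1}}{a_n},\ \log\frac{1-a_{n-1}}{1-a_n}\Big).\tag{19}$$

*Proof.* Let $x$ be position $0$, and set $f(0)=a_0$. We specify $\pi$ through its partial sums $S_n$, with $S_d=1$.

- If $a_n<a_{n-1}$, take $f(n)=0$ and $S_{n-1}/S_n=a_n/a_{n-1}$.
- If $a_n>a_{n-1}$, take $f(n)=1$ and $S_{n-1}/S_n=(1-a_n)/(1-a_{n-1})$.

By induction $\bar f_n=a_n$, and $-\log S_0$ is the sum in eq. 19. Now apply Lemma 4.2. □

**Theorem 4.4.** *For $L>0$, let $\Phi(L)$ be the positive solution of $2\Phi-\log(1+2\Phi)=L$. Over all RBMs, weights and data distributions with $KL(\hat P\|P)\le L$,*

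$$\sup\ell=\Phi(L),\qquad\sup I=\Phi(L)/2.\tag{20}$$

*For single examples and every $L>\log2$,*

$$\ell^*(\infty,L)=\frac{L+1-\log2}2.\tag{21}$$

*Each supremum can be approached simultaneously by all but an arbitrarily small fraction of the weights of one RBM.*

*Proof.* The upper bounds follow from Theorem 3.2 and $I\le\ell/2$.

For eq. 20, fix $0<\ell_0<\Phi(L)$. Take $\mu<1$ close to $1$ and define $\nu$ by $1-\nu=(1+2\ell_0)(1-\mu)$. Specify the model and the data by

$$\pi(\{0,\dots,n\})=\nu^{d-n},\qquad\hat P(\{0,\dots,n\})=\mu^{d-n}.$$

Let $f(0)=\nu/(1+\nu)$. For $n\ge1$, let $f(n)$ be $1$ if $n$ is odd and $0$ if $n$ is even. The recursion $\bar f_n=\nu\bar f_{n-1}+(1-\nu)f(n)$ gives $\bar f_n=1/(1+\nu)$ for odd $n$ and $\bar f_n=\nu/(1+\nu)$ for even $n$. From $n-1$ to $n$, the quantity approximated by $m_{k_n}$ in eq. 18 changes by

$$\mu^{d-n}(\mu-\nu)\big(f(n)-\bar f_{n-1}\big)=(-1)^{n+1}\mu^{d-n}\,\frac{\mu-\nu}{1+\nu}.\tag{22}$$

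To compute the divergence, reveal in turn whether the position equals $d$, $d-1$, and so on. The chain rule gives

$$KL(\hat P\|P)=\Big(\mu\log\frac\mu\nu+(1-\mu)\log\frac{1-\mu}{1-\nu}\Big)\sum_{n=1}^d\mu^{d-n}.$$

Let $d\to\infty$ and then $\mu\to1$, noting that $\mu-\nu=2\ell_0(1-\mu)$. The sum of the absolute values in eq. 22 tends to $\ell_0$. The divergence tends to $2\ell_0-\log(1+2\ell_0)<L$. Taking $\epsilon$ much smaller than $1/d$ in Lemma 4.2 proves $\sup\ell\ge\ell_0$.

The same counters give the total increase. If $\delta_k$ changes sign between $k_{n-1}$ and $k_n$, it passes within $\epsilon$ of zero. So the variation of $|\delta_k|$ on this interval is always at least $|\delta_{k_n}-\delta_{k_{n-1}}|-2\epsilon$. If $V$ is its variation up to $k_d$, its increase up to $k_d$ is at least $(V-|\delta_0|)/2$. The terms in eq. 22 alternate in sign and are monotone in size, so $|\delta_0|\le\mu-\nu+2\epsilon$, which tends to zero. Hence $\sup I\ge\ell_0/2$.

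For eq. 21, fix $0<s<L-\log2$. Apply Lemma 4.3 with $d=\lfloor s/(4\eta)\rfloor$, $a_0=\eta$, and $a_n=\frac12+(-1)^n\eta$ for $n\ge1$. As $\eta\to0$, the first move has length tending to $\frac12$, and its term in eq. 19 tends to $\log2$. Each later move has length $2\eta$ and contributes

$$\log\frac{1+2\eta}{1-2\eta}=(4+o(1))\eta.$$

The total length of these moves tends to $(1+s)/2$, while $-\log P(x)\to s+\log2<L$.

The final claim holds because $r$ is arbitrary in both constructions. □

### 4.3 Attaining the Bounds for a Limited Number of Steps

The two terms of eq. 14 correspond to two kinds of walk. The first advances by one position at almost every step.

**Theorem 4.5.** *Let $K,r\ge1$ and $0<\epsilon<\frac12$. For each $p\le r$, prescribe numbers $a^p_0,\dots,a^p_K,a^p_\infty\in[\epsilon,1-\epsilon]$. There are an RBM of the form in eq. 15, with $K+1+r$ units per layer, and a single example $x$ with*

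$$-\log P(x)\le(2K+2)\log\frac{4K}{\epsilon^{r+1}},\tag{23}$$

*such that the probe weights of probe $p$ satisfy $|m_k-a^p_k|\le\epsilon$ for $k=0,\dots,K$ and $k=\infty$.*

*Proof.* Take $d=K+1$, $f_p(n)=a^p_n$ for $n\le K$, and $f_p(d)=a^p_\infty$. Let $w_s=\rho^s$ with $\rho=4K/\epsilon^{r+1}$, and let $x$ be position $0$.

From position $n-1$, the first sub-step turns $h_n$ on with probability $\rho/(1+\rho)$. Given this and the probe values $y$, the second sub-step moves to position $n$ with probability

$$\frac{\rho\,\phi_n(y)}{\rho\,\phi_n(y)+\phi_{n-1}(y)}\ge1-\frac1{\rho\,\epsilon^r}.$$

So the position after $k$ steps equals $k$ for all $k\le K$, except with probability at most $2K/(\rho\epsilon^r)=\epsilon/2$. Finally, $\pi_d\ge1-1/\rho\ge1-\epsilon/2$ and $\pi_0>\rho^{-2d}$. □

The second walk slows down as it advances, so that its position measures elapsed time with a fixed relative precision.

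**Lemma 4.6.** *There is an absolute constant $c>0$ such that, for all sufficiently large $L$ and all $K\ge L^2$,*

$$\ell^*(K,L)\ge c\,\min\big\{L,\sqrt{L\log K}\big\}.$$

*Proof.* Put $d=\lfloor L\rfloor$, $J=\min(\log K,\,d/64)$ and $M=d/J$, so that $64\le M\le L$. Let

$$\tau(n)=16M(1+1/M)^n.$$

From $n\ge1$, let the walk move up with probability $2M/\tau(n)$ and down with probability $M/\tau(n-1)$. From $0$, let it move up with probability $M/\tau(0)$. Suppress the upward move at $d$. The stationary law is proportional to $1,1,2,4,\dots,2^{d-1}$, so $-\log\pi_0=d\log2<L$.

We use one probe with values in $\{\frac14,\frac34\}$, for which $\omega\ge\frac12$. All up and down probabilities are at most $\frac18$, so Lemma 4.1 realizes this walk as a counter.

Let $n_k$ be the same walk without the upper boundary, started at $0$. The two walks can be coupled to agree until they reach $d$. The increment of $\tau(n_k)$ has conditional mean $1$ and conditional second moment at most $3\tau(n_k)/M$. Therefore

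$$E[\tau(n_k)]=16M+k,\qquad\operatorname{Var}\tau(n_k)\le\sum_{j<k}\frac{3(16M+j)}M\le\frac{3(16M+k)^2}{2M}.$$

Let $\xi=4/\sqrt M\le\frac12$. By Chebyshev's inequality, with probability at least $1-\frac3{32}$ the ratio $\tau(n_k)/(16M+k)$ is within $\xi$ of $1$. Its logarithm is then within $2\xi$ of $0$.

Set the probe to $\frac14$ or $\frac34$ according to the parity of the integer nearest to $\frac1{6\xi}\log\frac{\tau(n)}{16M}$. For integers $0\le i\le J/(24\xi)$, consider the times

$$k_i=\lfloor16M(e^{6\xi i}-1)\rfloor.$$

They satisfy $k_i\le16LK^{1/4}\le K$. The rounding changes $\log(16M+k_i)$ by less than $\xi$. So on the Chebyshev event at time $k_i$, the nearest integer above is $i$. By Doob's inequality, the probability of reaching $d$ by time $k_i$ is at most

$$\frac{16M+k_i}{\tau(d)}\le e^{J/4-J/2}\le\frac18.$$

At time $k_i$, the statistic thus has the value assigned to the parity of $i$ with probability at least $\frac34$. It follows that $|m_{k_i}-m_{k_{i-1}}|\ge\frac14$, and hence

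$$\ell_K\ge\frac14\Big\lfloor\frac J{24\xi}\Big\rfloor=\frac14\Big\lfloor\frac{\sqrt{dJ}}{96}\Big\rfloor.\qquad□$$

**Theorem 4.7.** *There are absolute constants $c,C,L_0>0$ such that, for all $L\ge L_0$ and $K\ge1$,*

$$c\le\frac{\ell^*(K,L)}{\min\big\{K,\ L,\ L/\log L+\sqrt{L\log K}\big\}}\le C.\tag{24}$$

*If $L\to\infty$ and $\log K=o(L/\log^2L)$, then*

$$\ell^*(K,L)=(1+o(1))\min\Big\{K,\ \frac L{2\log L}\Big\}.\tag{25}$$

*Both statements remain true if the supremum is taken over all data distributions with $KL(\hat P\|P)\le L$.*

*Proof.* The upper bounds follow from $\ell_K\le K$ and Theorems 3.2 and 3.4, for any data distribution. For eq. 25, note that the hypothesis gives $\sqrt{L\log K}=o(L/\log L)$.

For the lower bounds, fix a small $\epsilon$ and let

$$K'=\min\Big\{K,\ \Big\lfloor\frac{(1-\epsilon)L}{2\log L}\Big\rfloor\Big\}.$$

Apply Theorem 4.5 with $K'$ steps, one probe, and targets alternating between $\epsilon$ and $1-\epsilon$. For large $L$, the right side of eq. 23 is at most $L$. The length is at least $(1-4\epsilon)K'$. This proves the lower bound in eq. 25, uniformly in $K$.

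It also proves the lower bound in eq. 24 when $K<L^2$, since then $\sqrt{L\log K}\le L/\log L$ for large $L$. For $K\ge L^2$, take the better of this construction and Lemma 4.6. □

In particular, Theorem 4.5 with one probe is essentially optimal. To swing across a fraction $1-o(1)$ of its range at each of the first $K$ steps, the CD update needs a negative log-likelihood of at least $(2-o(1))K\log K$.

## 5 Connection with the Sign Error

For a single example, the **sign error** $s_k$ of Bengio and Delalleau (2009) is the fraction of weights for which $\Delta_k$ and $\Delta$ have different signs. Part of the agreement they observed is automatic. If $x_j=0$, then $m_0=0$ for every weight $W_{ij}$, so $\Delta$ and all $\Delta_k$ with $k\ge1$ are negative. Thus $s_k$ never exceeds the fraction of ones in the example. When this fraction is close to one, the sign error can be arbitrary.

**Corollary 5.1.** *For any $\sigma_1,\dots,\sigma_K\in[0,1]$ and $0<\epsilon\le\frac1{10}$, there are an RBM with $O(K/\epsilon)$ units and an example $x$ such that, for every $1\le k\le K$:*

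1. *the sign error satisfies $|s_k-\sigma_k|\le\epsilon$;*
2. *for all but a fraction $\epsilon$ of the weights, $|\Delta|$ and $|\Delta_k|$ are within $\epsilon$ of $\frac14$;*
3. *if $\sigma_k=1$, a sufficiently small step along the expected CD-$k$ update of all parameters decreases $P(x)$.*

*Proof.* Apply Theorem 4.5 with accuracy $\epsilon/2$ and $r=\lceil CK/\epsilon\rceil$ probes, for a large absolute constant $C$. Take $a^p_0=\frac12$ and $a^p_\infty=\frac14$. Take $a^p_k=\frac34$ if $p\le\sigma_kr$, and $a^p_k=\frac14$ otherwise.

On the probe weights, $\Delta$ is within $\epsilon$ of $\frac14$. In the two cases, $\Delta_k$ is within $\epsilon$ of $-\frac14$ and of $\frac14$ respectively. The other weights form a fraction $O(K/r)$, which gives the first two claims.

If $\sigma_k=1$, the probe weights contribute at most $-r^2(\frac14-\epsilon)^2$ to the inner product of the update and the gradient. There are $O(Kr)$ other parameters, each contributing at most $1$. So the inner product is negative for large $C$. □

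The likelihood limits sign reversals only through their size. Say that a weight has **$N$ reversals of size $\eta$** if there are $N+1$ increasing values of $k$ at which $\Delta_k$ alternates in sign and $|\Delta_k|\ge\eta$.

**Corollary 5.2.** *Let $0<\eta<\frac12$ and $N\ge1$. If some weight has $N$ reversals of size $\eta$ on an example $x$, then*

$$-\log P(x)\ge4\eta N-1+\log2.$$

*Conversely, for every $\epsilon>0$ there are an RBM and an example with*

$$-\log P(x)\le(N+1)\log\frac{1+2\eta}{1-2\eta}$$

*for which all but a fraction $\epsilon$ of the weights have $N$ reversals of size $\eta$.*

*Proof.* The reversals force $\ell\ge2\eta N$, so the first claim follows from eq. 8.

For the converse, apply Lemma 4.3 with $d=N+1$, $r$ large, $a_0=\frac12$, and $a_n=\frac12+(-1)^n\eta'$ for $n\ge1$. The sum in eq. 19 is

$$\log\frac1{1-2\eta'}+N\log\frac{1+2\eta'}{1-2\eta'}.$$

This is strictly below the stated bound when $\eta'$ is slightly larger than $\eta$. Taking the accuracy in Lemma 4.3 below $(\eta'-\eta)/2$ gives the reversals. □

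The two bounds agree asymptotically when $\eta\to0$ and $\eta N\to\infty$. Letting $\eta\to0$ with $N$ fixed shows that even a model with $P(x)\ge0.99$ can reverse almost all of its signs any given number of times.

## 6 Conclusion

Neither the monotone decrease of the bias nor the agreement of signs observed by Bengio and Delalleau (2009) holds for all RBMs. What does hold is a limit on the total movement of the CD-$k$ update as $k$ grows, set by the fit of the model and independent of mixing. With no restriction on $k$, we found this limit exactly. For a limited number of steps and large $L$, we found its order, and its leading constant when $\log K=o(L/\log^2L)$. RBMs match the bounds that hold for general two-block Gibbs chains, so their parametric form brings no further protection.

Our constructions use large weights and repeated units, and we do not claim that training produces them. They show that any stronger guarantee must use more than the likelihood, such as a bound on the weights or a property of the training trajectory.
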